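# Hamiltonian Learning at the Heisenberg Limit from One Parallel Layer of Forward Evolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castaneda and Wiebe showed that the coefficients of a Hamiltonian with $M$ known terms can be learned to error $\epsilon$ in the 2-norm with $\widetilde O(M/(t\epsilon))$ sequential, controlled queries to $U=e^{-iHt}$ and $U^\dagger$, where $t\le 1/(2\|H\|)$. We show that $O(M/(t\epsilon))$ queries to $U$ suffice, and that they can all be made at once on a fixed entangled state. The algorithm needs no inverse, and for traceless terms it needs no controlled queries. Its query complexity has no logarithmic factors and does not depend on the number of qubits. For $k$-local terms we reduce the bound to $O_k(M^{1-1/(2k)}/(t\epsilon))$, and $t$ need only be small compared with the inverse interaction strength at one qubit. Both bounds are optimal at sufficiently high precision, even among sequential algorithms with controlled and inverse queries. The first algorithm also tolerates noise of order $t\epsilon$ in every query.

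## 1 Introduction

To calibrate a quantum device or certify a simulator, one must determine the Hamiltonian that it implements. When the Hamiltonian is observed through its dynamics, the best possible cost for precision $\epsilon$ grows as $1/\epsilon$, which is called the Heisenberg limit. For a single phase, this limit can be reached either by evolving one system for a long time or by evolving many entangled systems briefly. Huang, Tong, Fang and Su [2] explained why both routes are difficult for interacting systems, and made the first one work. Later algorithms for structured many-body Hamiltonians have also relied on long coherent sequences [1, 3–10].

The theorem of Castaneda and Wiebe [1, Theorem 5] is especially general. It allows any orthonormal family of Hermitian unitary terms and uses a black box for a single evolution time. Their algorithm block-encodes the logarithm of this black box, prepares a pseudo-Choi state, and applies quantum mean estimation. It requires backwards evolution, and they ask whether this requirement can be removed. For $k$-local Hamiltonians, Shin and Tong [10] recently obtained total evolution time $\widetilde O(M/\epsilon)$ from sequential forward evolution at a nearly maximal step size. They also proved a lower bound of $\Omega_k(M^{1-1/(2k)}/\epsilon)$.

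Here we make the second route work. One layer of forward queries improves on the bound of [1] for arbitrary terms, and it meets the lower bound of [10] for known local terms.

We entangle many copies of the system with a common pointer, in such a way that the evolution shifts the pointer's momentum by approximately a multiple of the coefficient vector. This is the mechanism of Jordan's gradient algorithm [14], which also underlies the mean estimation [15] used in [1]. The usual analysis needs an almost perfect phase oracle, whereas our queries may disturb many of the copies. The main observation is that this disturbance only adds a variance proportional to the squared error of the current estimate. The estimate can therefore be improved repeatedly. Since it is needed only in the readout, all the queries can be made beforehand.

Improving an estimate by cancelling its known part is an established technique [3, 4, 5, 13]. For a single phase, cascades of squeezed probes were studied by Pezzè and Smerzi [16]. Our contribution is the construction and analysis of probes that handle all the coefficients of a noncommuting Hamiltonian together.

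Section 2 states the problem and the results, and Section 3 gives the common learning procedure. Sections 4 and 5 construct probes for arbitrary and for local terms. Section 6 discusses applications and prior work, Section 7 treats robustness, and Section 8 concludes. Technical proofs are in the appendix.

## 2 Problem Statements and Summary of Results

The system has $n$ qubits and dimension $d=2^n$. We write $\tau=d^{-1}\mathrm{Tr}$, $\|X\|_F=\tau(X^\dagger X)^{1/2}$, and $\|X\|$ for the operator norm. For a random vector, $\|\xi\|_{\rm rms}=(\mathbb E\|\xi\|_2^2)^{1/2}$.

**Definition 1 (Hamiltonian Learning Problem).** Let $H_1,\dots,H_M$ be known traceless Hermitian unitaries with $\tau(H_lH_m)=\delta_{lm}$, and put $H(c)=\sum_m c_mH_m$. We are given $t>0$ and a black box for $U=e^{-iHt}$, where $H=H(c)$ and $c\in\mathbb R^M$ is unknown. The task is to output $\hat c$ with $\|\hat c-c\|_{\rm rms}\le\epsilon$. We assume $t\epsilon\le1$.

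This is the problem of [1] with two differences of presentation. First, the trace of $H$ is unobservable without controlled queries, so we take the terms to be traceless. Section 4.3 removes this assumption when controlled-$U$ is available.

Second, error at most $\epsilon$ with probability $1-\delta$ costs an additional factor $O(\log(1/\delta))$. Run that many instances side by side with root mean square error $\epsilon/6$. Each is within $\epsilon/3$ of $c$ with probability at least $3/4$. Return an output that lies within $2\epsilon/3$ of more than half of the outputs.

**Definition 2 (Parallel Algorithm).** A parallel algorithm with $N$ queries prepares a fixed state of $N$ copies of the system and an ancilla, applies $U^{\otimes N}\otimes I$ once, and performs a measurement.

**Definition 3 (Locality and Load).** An operator is $w$-local if it is a linear combination of Pauli strings of weight at most $w$. If the terms are Pauli strings, put
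$$\|H\|_{\rm loc}=\max_j\sum_{m:\,j\in\mathrm{supp}\,H_m}|c_m|.$$
Their *load* $L$ is the least integer for which each term can be assigned a *pivot* qubit $j(m)\in\mathrm{supp}\,H_m$, with no qubit used more than $L$ times.

### 2.1 Main Results

Our first result covers the full range of evolution times allowed in [1].

**Theorem 1 (Arbitrary Terms).** If $t\|H\|\le1/2$, a parallel algorithm solves the Hamiltonian learning problem with
$$N\in O\!\left(\frac{M}{t\epsilon}\right)$$
queries. The implied constant is absolute.

For local terms we obtain a polynomial saving.

**Theorem 2 (Local Terms).** Suppose that the terms are Pauli strings of weight at most $k$, with load $L$, and that
$$t\min\{\|H\|,\|H\|_{\rm loc}\}\le \frac{3^{-k/2}}{20k^2}.$$
Then a parallel algorithm solves the Hamiltonian learning problem with
$$N\in O_k\!\left(\frac{\sqrt{ML}}{t\epsilon}+L\log M\right)\subseteq O_k\!\left(\frac{M^{1-1/(2k)}}{t\epsilon}\right)$$
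queries.

In particular, for fixed $k$, the bound $\widetilde O(n^k/(t\epsilon))$ of [1] for a general $k$-local Hamiltonian becomes $O(n^{k-1/2}/(t\epsilon))$.

The following lower bound shows that these results are tight. Its proof is essentially the packing and dimension argument of [10]; see also [13]. We include it in Appendix A.3 because we need it for a prescribed family of terms.

**Proposition 3 (Lower Bound).** Let $M\ge300$, and suppose that $\|H(s)\|\le\Lambda\sqrt M$ for at least half of the vectors $s\in\{\pm1\}^M$. Any algorithm that achieves error $\epsilon$ with probability $2/3$ whenever $\|H\|\le2\Lambda\epsilon$ makes $\Omega(M/(\Lambda t\epsilon))$ queries. This holds even with adaptive, controlled access to $U$ and $U^\dagger$. One may always take $\Lambda=\sqrt{2\ln(4d)}$, and for anticommuting terms one may take $\Lambda=1$.

Thus Theorem 1 is optimal in the worst case whenever $t\epsilon\le1/4$. For fixed $k$ and $t\epsilon\sqrt n$ below a constant, Theorem 2 is optimal for every family with $M\in\Omega(nL)$, and the complexity is then $\Theta(M/(\sqrt n\,t\epsilon))$. Such families include lattices, regular interaction graphs, and the set of all $k$-local Pauli strings.

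These results concern query complexity. The algorithms use entanglement across many copies, and we do not claim a polynomial bound on the computation outside the queries.

## 3 Learning the Hamiltonian from Parallel Queries

Put $x=tc$, so that $U=e^{-iH(x)}$. Given a current estimate $v$ of $x$, write
$$\Delta=H(x-v),\qquad \Delta_m=x_m-v_m,\qquad W=e^{iH(v)}e^{-iH(x)}.$$
Orthonormality gives $\|\Delta\|_F=\|x-v\|_2$.

### 3.1 The Pointer Experiment

A *copy* consists of one system and a finite ancilla. Fix a unit vector $\psi_{\rm in}$ of one copy and a smooth family of unitaries $V(y)$ on it, indexed by $y\in\mathbb R^M$. Define
$$\psi_y=V(y)\psi_{\rm in},\qquad G_m(y)=i\,(\partial_mV(y))\,V(y)^\dagger .$$
The operators $G_m(y)$ are Hermitian, and they are uniformly bounded in both of our constructions. Let $\mu$ be the Gaussian density on $\mathbb R^M$ with mean zero and covariance $\sigma^2I$.

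**Algorithm 1 (Pointer Experiment).**

1. Prepare the probe $\int\sqrt{\mu(y)}\,|y\rangle\otimes\psi_y^{\otimes N}\,dy$. Its first register is the pointer.
2. Apply $U$ to each of the $N$ systems.
3. Given $v$, apply the known unitary $e^{iH(v)}$ to each system.
4. Controlled on $y$, apply $V(y)^\dagger$ to each copy.
5. Measure the commuting momenta $-i\partial_m$ of the pointer, obtaining $p\in\mathbb R^M$.

The continuous pointer is only a convenience. By the Schmidt decomposition, the probe occupies an ancilla space of dimension at most $d^N$, and steps 3–5 form a measurement on a finite-dimensional space.

**Lemma 4 (Pointer Statistics).** Let $W$ be the unitary applied to each system in steps 2 and 3, and put
$$a_m(y)=\langle\psi_y|\,W^\dagger G_m(y)W-G_m(y)\,|\psi_y\rangle .$$
For every real $\alpha$,
$$\mathbb E\Big(\frac{p_m}{N}-\alpha\Big)^2\le \mathbb E_{y\sim\mu}\big(a_m(y)-\alpha\big)^2+\frac1{4\sigma^2N^2}+\frac1N\,\mathbb E_{y\sim\mu}\big\|[G_m(y),W]\psi_y\big\|^2. \tag{1}$$

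*Proof.* The state before step 5 is $\Psi(y)=\sqrt{\mu(y)}\,\phi_y^{\otimes N}$, where $\phi_y=V(y)^\dagger W\psi_y$. Since $\partial_mV=-iG_mV$,
$$-i\partial_m\phi_y=V^\dagger[G_m,W]\psi_y=a_m(y)\phi_y+\zeta_y,$$
where $\zeta_y\perp\phi_y$ and $\|\zeta_y\|\le\|[G_m,W]\psi_y\|$. The product rule gives
$$\Big(\frac{-i\partial_m}{N}-\alpha\Big)\Psi=\sqrt\mu\left[\Big(a_m-\alpha+\frac{iy_m}{2\sigma^2N}\Big)\phi_y^{\otimes N}+\frac1N\sum_{l=1}^N\phi_y^{\otimes(l-1)}\otimes\zeta_y\otimes\phi_y^{\otimes(N-l)}\right].$$
The left side of (1) is the squared norm of this vector. For each $y$, the $N+1$ summands are orthogonal and $a_m-\alpha$ is real. Integrating their squared norms and using $\mathbb Ey_m^2=\sigma^2$ proves (1). ∎

### 3.2 Refining the Estimate after All Queries Are Made

Let $\mathcal C\subset\mathbb R^M$ be a known closed convex set that contains $0$ and $x$ and lies in the Euclidean ball of radius $R\ge1$ about $0$.

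A *$(\lambda,K,N_0)$-refinement step* specifies, for each $N\ge N_0$, a probe on $N$ systems and a family of measurements indexed by $v\in\mathcal C$. The probe must not depend on $v$. After $U^{\otimes N}$, the measurement must return a vector $\xi$ such that, for all $x,v\in\mathcal C$,
$$\|v+\xi-x\|_{\rm rms}\le\lambda\|v-x\|_2+K/N. \tag{2}$$

**Lemma 5 (Parallel Refinement).** Fix $\lambda<1$ and let $0<\eta\le1$. A refinement step with $N_0\ge1$ yields a parallel algorithm that estimates $x$ with root mean square error at most $\eta$, using $O(K/\eta+N_0\log(2R/\eta))$ queries.

*Proof.* Put $q=(1+\lambda)/2$ and $\eta_j=Rq^j$, and let $J$ be the first index with $\eta_J\le\eta$. For $1\le j\le J$, prepare a separate probe on
$$N_j=\left\lceil\max\left\{N_0,\ \frac{K}{(q-\lambda)\eta_{j-1}}\right\}\right\rceil$$
systems. Apply $U$ to all the systems of all the probes at once.

Now set $v^{(0)}=0$ and measure the probes in order. On probe $j$, use the measurement indexed by $v^{(j-1)}$, and let $v^{(j)}$ be the Euclidean projection of $v^{(j-1)}+\xi$ onto $\mathcal C$.

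The probes are in a product state, so (2) holds conditionally on the earlier outcomes. Projection does not increase the distance to $x$. Minkowski's inequality and induction therefore give
$$\|v^{(j)}-x\|_{\rm rms}\le\lambda\eta_{j-1}+K/N_j\le\eta_j .$$
The query bound follows from $J\in O(\log(2R/\eta))$ and $\sum_{j=1}^J\eta_{j-1}^{-1}\le((1-q)\eta)^{-1}$. ∎

Taking $\eta=t\epsilon$ and $\hat c=v^{(J)}/t$ solves the learning problem. It remains to construct the refinement steps.

## 4 Learning a Hamiltonian with Arbitrary Terms

In this section $\mathcal C=\{x:\|H(x)\|\le1/2\}$ and $R=1$.

### 4.1 Constructing the Probe

Let $e_0$ be a maximally entangled state of the system and an $n$-qubit ancilla, and put $e_m=(H_m\otimes I)e_0$. The vectors $e_0,\dots,e_M$ are orthonormal. Define
$$u_y=\frac{e_0+\sum_my_me_m}{\sqrt{1+\|y\|_2^2}},\qquad V(y)=2|u_y\rangle\langle u_y|-I,\qquad\psi_{\rm in}=e_0 .$$
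Take $\sigma=\kappa/\sqrt M$ with $\kappa=1/400$.

The vector $u_y$ resembles the pseudo-Choi state [1] of the known operator $H(y)$, but here it defines the input to the black box. Superpositions of $e_0$ with a single $e_m$ are used in [10] to learn one coefficient.

**Lemma 6 (Response of the Probe).** For any unitary $W$ on the system, put $r=\|W-I\|_F$ and
$$f_m(W)=-\mathrm{Im}\big[\tau(H_mW)\,\overline{\tau(W)}\big].$$
Then
$$\|a(y)+4f(W)\|_{\rm rms}\le48\kappa r,\qquad \mathbb E_y\|[G_m(y),W]\psi_y\|^2\le144r^2\quad\text{for all }m.$$

The proof is in Appendix A.1. The next lemma shows that a step in the direction $f(W)$ improves the estimate.

**Lemma 7 (Contraction).** For $x,v\in\mathcal C$ and $W=e^{iH(v)}e^{-iH(x)}$, we have $\|W-I\|_F\le\|x-v\|_2$ and
$$\big\|v+\tfrac13f(W)-x\big\|_2\le\sqrt{8/9}\;\|v-x\|_2 .$$

*Proof.* The map $\mathcal D(X)=H(v)X-XH(x)$ is self-adjoint for the inner product $\langle X,Y\rangle=\tau(X^\dagger Y)$ and has norm at most $1$. Put $T=\int_0^1e^{is\mathcal D}ds$. The spectral theorem gives
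$$\|T\|\le1,\qquad\|T-1\|\le\tfrac12,\qquad\mathrm{Re}\langle X,TX\rangle\ge\sin(1)\,\|X\|_F^2 .$$
Differentiating $e^{isH(v)}e^{-isH(x)}$ and integrating over $s$ shows that $W-I=-iT\Delta$. This proves the first claim.

Put $z=\tau(W)$, so that $|z|\le1$. Since $\Delta$ is traceless and $\|\Delta\|_F\le1$,
$$|z-1|=|\tau((T-1)\Delta)|\le\tfrac12 .$$
We have $f_m=\mathrm{Re}[\bar z\,\tau(H_mT\Delta)]$. Hence $\|f\|_2\le\|\Delta\|_F$ by Bessel's inequality, and
$$f\cdot(x-v)=\mathrm{Re}\big[\bar z\langle\Delta,T\Delta\rangle\big]\ge\big(\sin(1)-\tfrac12\big)\|\Delta\|_F^2\ge\tfrac13\|\Delta\|_F^2 .$$
Therefore $\|f/3-(x-v)\|_2^2\le(\frac19-\frac29+1)\|\Delta\|_F^2$. ∎

### 4.2 Query Complexity Upper Bound

*Proof of Theorem 1.* Run Algorithm 1 with $N\ge10^4M$ and return $\xi=-p/(12N)$. Apply Lemma 4 with $\alpha=-4f_m(W)$, sum over $m$, and use Lemma 6. This gives
$$\big\|\xi-\tfrac13f(W)\big\|_{\rm rms}\le4\kappa r+\frac{M}{24\kappa N}+r\sqrt{\frac MN}\le0.02\,r+\frac{17M}{N}. \tag{3}$$
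Since $\sqrt{8/9}+0.02<0.97$, Lemma 7 shows that we have a $(0.97,\,18M,\,10^4M)$-refinement step. The slack in the second parameter will be used in Section 7. Lemma 5 gives $O(M/\eta+M\log(2/\eta))=O(M/\eta)$ queries, with $\eta=t\epsilon$. ∎

### 4.3 Terms with Nonzero Trace

If the terms are not traceless, Theorem 1 holds with parallel queries to controlled-$U$, still without inverses. Add a control qubit to each copy, use the controlled version of $e^{iH(v)}$ in step 3, and replace $e_0,e_m$ by the orthonormal vectors
$$\tfrac{|0\rangle+|1\rangle}{\sqrt2}\otimes e_0,\qquad\tfrac{|1\rangle-|0\rangle}{\sqrt2}\otimes e_m .$$
Appendix A.1 applies to controlled-$W$ with $r/\sqrt2$ in place of $r$. It gives
$$a_m(0)=-2\,\mathrm{Re}[\bar z\,\tau(H_mT\Delta)],\qquad z=\tfrac12(1+\tau(W)).$$
Again $|z|\le1$ and $|z-1|=|\tau(T\Delta)|/2\le1/2$, so the calculation in Lemma 7 applies to $f=-a(0)/2$. Returning $\xi=-p/(6N)$ gives a $(0.98,\,34M,\,10^4M)$-refinement step.

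## 5 Learning a $k$-Local Hamiltonian

The preceding probe rotates each copy by a small total angle. For local terms we can rotate every qubit by a small angle. This permits a wider pointer and hence a sharper momentum.

### 5.1 Linearizing the Dynamics

Let $\gamma(A)$ be the least number such that
$$\|[A,X]\|_F\le\gamma(A)\,w\,\|X\|_F$$
for all integers $w\ge1$ and all $w$-local $X$. This is a seminorm. Sums over $Q$ will run over the $3n$ single-qubit Pauli operators.

**Lemma 8 (Local Response).** Suppose that the terms are Pauli strings of weight at most $k$.

1. For $A=H(x)$, we have $\gamma(A)\le2\sqrt k\min\{\|A\|,\|A\|_{\rm loc}\}$.
2. Suppose that $\gamma(H(x)),\gamma(H(v))\le b\le1/(10k)$, and put $\mathcal R(Q)=W^\dagger QW-Q-i[\Delta,Q]$. Then
$$\sum_Q\|\mathcal R(Q)\|_F^2\le128\,b^2k^3\|\Delta\|_F^2,\qquad\sum_Q\|[Q,W]\|_F^2\le16k\|\Delta\|_F^2 .$$

The proof, in Appendix A.2, uses nested commutator estimates of the kind found in [4, 17]. For the rest of this section, set
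$$b=\tfrac1{10}\,3^{-k/2}k^{-3/2},\qquad\mathcal C=\{x:\gamma(H(x))\le b,\ \|x\|_\infty\le1\},\qquad R=\sqrt M .$$
By part 1, the hypothesis of Theorem 2 implies $tc\in\mathcal C$.

### 5.2 Constructing the Probe

Let $C=C_1\otimes\dots\otimes C_n$ range uniformly over products of single-qubit Clifford gates, taken modulo phase. For $\theta\in\mathbb R^n$, define
$$\varphi_{C,\theta}=\bigotimes_jC_je^{-i\theta_jY/2}|0\rangle,\qquad h_m(C,\theta)=\langle\varphi_{C,\theta}|H_m|\varphi_{C,\theta}\rangle .$$
Let $Q_j=C_jYC_j^\dagger$, acting on qubit $j$. It is a uniformly random signed Pauli operator, and $Q_j/2$ generates the rotation by $\theta_j$. In this section $\partial_j$ means $\partial/\partial\theta_j$.

The function $h_m$ has one factor for each $j\in\mathrm{supp}\,H_m$. That factor is $\pm\sin\theta_j$, $0$ or $\pm\cos\theta_j$, each type having probability $1/3$, independently over $j$. Consequently
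$$g_m(C):=\partial_{j(m)}h_m(C,0)\in\{0,\pm1\},\qquad\nu_m:=\mathbb E_C\,g_m^2=3^{-|\mathrm{supp}\,H_m|}\ge3^{-k}.$$
Detecting a term through a Pauli operator on one qubit of its support is an idea also used in [17].

The ancilla of each copy records $C$. Let $\psi_{\rm in}$ be the uniform superposition of the vectors $|C\rangle\otimes\varphi_{C,0}$, and put
$$G_m=\frac12\sum_C g_m(C)\,|C\rangle\langle C|\otimes Q_{j(m)},\qquad V(y)=e^{-i\sum_my_mG_m},\qquad\sigma^2=\frac{b^2}{L}.$$
For fixed $C$, each qubit has only one rotation axis. The $G_m$ therefore commute and are the generators of Section 3.1. In branch $C$ of $\psi_y$, the system is in the state $\varphi=\varphi_{C,\theta}$, where
$$\theta_j=\sum_{m:\,j(m)=j}g_m(C)\,y_m,\qquad\text{so that}\qquad\mathbb E\,\theta_j^2\le L\sigma^2=b^2. \tag{4}$$
Unless a subscript indicates otherwise, expectations of these quantities are over independent $C$ and $y\sim\mu$.

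**Lemma 9 (Pauli Symmetry).** Fix a qubit $j$, and let $\theta$ be given by (4).

1. The random variables $\partial_jh_m(C,0)$ are orthogonal for distinct $m$. So are the random variables $\partial_jh_m(C,\theta)-\partial_jh_m(C,0)$.
2. If the operator $X(Q)$ is linear in $Q$, then $\mathbb E\|X(Q_j)\varphi\|^2=\mathbb E\|X(Q_j)\|_F^2$.

*Proof.* For a Pauli string $P$, write $PH_mP=\varepsilon_mH_m$ with $\varepsilon_m=\pm1$. The substitution $C\mapsto PC$, $y_m\mapsto\varepsilon_my_m$ preserves the joint distribution. It multiplies $h_m$ and its derivatives, including $g_m$, by $\varepsilon_m$. It therefore fixes $\theta$, sends $\varphi$ to $P\varphi$ up to phase, and changes $Q_j$ by at most a sign.

For $l\ne m$, some $P$ has $\varepsilon_l\varepsilon_m=-1$. The relevant inner products then equal their own negatives, which proves part 1. Averaging over $P$ replaces $|\varphi\rangle\langle\varphi|$ by $I/d$, which proves part 2. ∎

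### 5.3 Query Complexity Upper Bound

*Proof of Theorem 2.* Run Algorithm 1 and return $\xi_m=-p_m/(\nu_mN)$. Lemma 4 with $\alpha=-\nu_m\Delta_m$ gives
$$\|v+\xi-x\|_{\rm rms}^2\le\sum_m\mathbb E_y\Big(\frac{a_m(y)}{\nu_m}+\Delta_m\Big)^2+\frac{9^kML}{4b^2N^2}+\frac{9^k}N\sum_m\mathbb E_y\|[G_m,W]\psi_y\|^2. \tag{5}$$

*The first term.* Define
$$S_j(C,y)=\sum_l\Delta_l\big(\partial_jh_l(C,\theta)-\partial_jh_l(C,0)\big)-\tfrac12\langle\varphi|\mathcal R(Q_j)|\varphi\rangle . \tag{6}$$
We have $\frac i2\langle\varphi|[Q_j,\Delta]|\varphi\rangle=\sum_l\Delta_l\partial_jh_l(C,\theta)$. With $j=j(m)$, Lemma 9(1) therefore gives
$$-a_m(y)=\mathbb E_C\Big[g_m\Big(\sum_l\Delta_l\partial_jh_l(C,0)+S_j\Big)\Big]=\nu_m\Delta_m+\mathbb E_C[g_mS_j].$$
The functions $g_m/\sqrt{\nu_m}$ with a common pivot are orthonormal. Applying Bessel's inequality for each fixed $y$ and $j$, we find that the first term of (5) is at most $3^k\sum_j\mathbb ES_j^2$.

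The function $\partial_jh_l$ vanishes unless $j\in\mathrm{supp}\,H_l$. In that case it is a product of at most $k$ factors, each bounded by $1$ and $1$-Lipschitz in its own angle. By (4),
$$\mathbb E\big(\partial_jh_l(C,\theta)-\partial_jh_l(C,0)\big)^2\le\mathbb E\Big(\sum_{i\in\mathrm{supp}\,H_l}|\theta_i|\Big)^2\le k^2b^2 .$$
By Lemma 9(1), the second moments of the first part of (6) therefore sum over $j$ to at most $k^3b^2\|\Delta\|_F^2$. By Lemmas 9(2) and 8, those of the second part sum to at most
$$\tfrac1{12}\sum_Q\|\mathcal R(Q)\|_F^2\le16k^3b^2\|\Delta\|_F^2.$$
By Minkowski's inequality, the first term of (5) is at most $3^k\cdot25k^3b^2\|\Delta\|_F^2=\frac14\|\Delta\|_F^2$.

*The last term.* Each pivot is used at most $L$ times, so Lemmas 9(2) and 8 give
$$\sum_m\mathbb E_y\|[G_m,W]\psi_y\|^2\le\frac L4\sum_j\mathbb E\|[Q_j,W]\varphi\|^2=\frac L{12}\sum_Q\|[Q,W]\|_F^2\le2kL\|\Delta\|_F^2 .$$
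For $N\ge N_0:=8k9^kL$, the last term of (5) is also at most $\frac14\|\Delta\|_F^2$.

We have obtained a refinement step with $\lambda=1/\sqrt2$ and $K=3^k\sqrt{ML}/(2b)$. Since $L\le M$, Lemma 5 gives $O_k(\sqrt{ML}/(t\epsilon)+L\log M)$ queries.

*The load.* Suppose that $M'$ of the terms together touch $n'$ qubits. Then $M'\le(3n')^k$, so some touched qubit belongs to at most $kM'/n'\le3kM^{1-1/k}$ of these terms. Make it their pivot, delete them, and repeat. No qubit is chosen twice, so $L\le3kM^{1-1/k}$. This proves the second bound of the theorem. ∎

## 6 Applications

### 6.1 Fermionic Models

Consider spinless fermions on a graph with vertex set $\mathcal V$ and edge set $\mathcal E$, with hopping, on-site energies and density interactions. Up to a constant, the Hamiltonian is a sum of $O(|\mathcal V|+|\mathcal E|)$ distinct Pauli strings after the Jordan–Wigner transformation. These strings can have large weight, which does not affect Theorem 1. The model can therefore be learned with $O((|\mathcal V|+|\mathcal E|)/(t\epsilon))$ parallel queries.

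### 6.2 Lattice and Spin Glass Models

For a lattice Hamiltonian with bounded range and bounded coefficients, $L$ and $\|H\|_{\rm loc}$ are constants. Theorem 2 learns it from $O(\sqrt n/\epsilon)$ copies. Each copy evolves once, without interruption, for a time independent of $n$ and $\epsilon$.

For the Sherrington–Kirkpatrick model in a bounded transverse field, $M\in\Theta(n^2)$, and typically $\|H\|\in\Theta(n)$ and $\|H\|_{\rm loc}\in\Theta(\sqrt n)$. At its largest permitted $t$, the bound of [1] is $\widetilde O(n^3/\epsilon)$ queries and total evolution time $\widetilde O(n^2/\epsilon)$. Theorem 2 gives $O(n^2/\epsilon)$ queries and total evolution time $O(n^{3/2}/\epsilon)$.

### 6.3 Prior Work

The table compares total evolution time for 2-norm error $\epsilon$, at constant success probability and fixed $k$. For a fixed black box, this time is $Nt$.

| Work | Terms | Total time | Access |
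|---|---|---|---|
| Castaneda–Wiebe [1] | arbitrary, known | $\widetilde O(M/\epsilon)$ | sequential, controlled, inverse |
| Abbas et al. [7], Sinha–Tong [8] | Pauli, unknown | $\widetilde O(M^{3/2}/\epsilon)$ | sequential, forward, short steps |
| Ma et al. [6] | $k$-local, unknown | $\widetilde O(M/\epsilon)$ | sequential, forward, short steps |
| Shin–Tong [10] | $k$-local, unknown | $\widetilde O(M/\epsilon)$ | sequential, forward, nearly maximal step |
| Theorem 1 | arbitrary, known | $O(M/\epsilon)$ | parallel, forward, fixed $t$ |
| Theorem 2 | $k$-local, known | $O(M^{1-1/(2k)}/\epsilon)$ | parallel, forward, fixed $t$ |

The second row is converted from an infinity-norm guarantee. Shin, Lee and Oh [9] avoid very short steps for general sparse Hamiltonians, at the price of a larger power of $M$. The algorithms of [6–10] also discover which terms are present. Ours require a list of candidate terms, as in [1], and $M$ is the length of that list.

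The closest parallel results concern unstructured evolutions. He et al. [11] use parallel queries to learn a general Hamiltonian in total time $\widetilde O(d^2/\epsilon)$ at high precision, and He, Li and Yang [12] give query-optimal parallel tomography of a general unitary. These costs are exponential in $n$. Theorem 1 replaces $d^2$ by the number of terms.

## 7 Robustness

A single faulty query can spoil a GHZ probe. The probe of Section 4 tolerates a fault rate of order $t\epsilon$, although the expected number of faults is then of order $M$.

**Corollary 10 (Noisy Queries).** In the setting of Theorem 1, suppose that each query independently applies a channel $\mathcal N$. Suppose that $\mathcal N$ is within $\omega$ in diamond norm of conjugation by a unitary $U'$ with $\|U'-U\|_F\le\omega$. If all other operations are exact, the same algorithm achieves
$$\|\hat c-c\|_{\rm rms}\le\epsilon+70\,\omega/t .$$

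*Proof.* First replace $U$ by $U'$. This changes $r$ by at most $\omega$ and $f(W)$ by at most $2\omega$ in the 2-norm. Lemma 6 and (3) still apply, since they hold for every unitary.

Next replace $U'$ by $\mathcal N$. Let $\mathcal N'$ be $\mathcal N$ followed by $e^{iH(v)}$, extended by the identity on the ancilla. The proof of Lemma 4 is unchanged when $W$ is a Stinespring isometry of $\mathcal N'$, with $V$ and $G_m$ acting trivially on the environment.

By (7) below, $\|\sum_mw_mG_m\|\le2$ for every real unit vector $w$. Thus $a(y)$ changes by at most $2\omega$ in the 2-norm. Writing $\rho=|\psi_y\rangle\langle\psi_y|$, we also have
$$\|[G_m,W]\psi_y\|^2=\mathrm{Tr}[G_m^2\mathcal N'(\rho)]+\mathrm{Tr}[G_m^2\rho]-2\,\mathrm{Re}\,\mathrm{Tr}[G_m\mathcal N'(G_m\rho)],$$
and this changes by at most $12\omega$.

The error bound for one step therefore grows by at most
$$0.02\,\omega+\frac{2\omega}3+\frac\omega6+\sqrt{\frac{M\omega}{12N}}\le2\omega+\frac MN .$$
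Hence (2) holds with $\lambda=0.97$, $K=18M$ and an additional term $2\omega$. In the recursion of Lemma 5, these additional terms contribute at most $2\omega/0.03<70\omega$. ∎

The order of the additional error cannot be improved, because shifting one coefficient by $\omega/t$ changes the channel by only $O(\omega)$.

If the true Hamiltonian is $H+E$ for an unmodelled Hermitian operator $E$, the corollary applies with $\omega=t\|E\|_F$ and gives error $\epsilon+70\|E\|_F$. In this respect the shadow algorithm of [1] is stronger, since extra terms orthogonal to the model do not bias it.

## 8 Conclusion and Outlook

For a Hamiltonian with known terms, the optimal worst-case query complexity in the 2-norm is attained by one parallel layer of forward evolutions. This holds both for arbitrary Hermitian unitary terms and for $k$-local terms. In particular, the backwards evolution used in [1] is unnecessary for learning. We have not shown how to prepare pseudo-Choi states without it.

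Several questions remain. We have not determined the optimal dependence on the failure probability or on $k$, and the projection onto $\mathcal C$ may be computationally expensive. It would also be useful to know how much entanglement between copies is needed, and whether parallel forward queries are optimal for every individual family of terms.

## References

1. J. Castaneda and N. Wiebe. Hamiltonian learning via shadow tomography of pseudo-Choi states. *Quantum* (2025); arXiv:2308.13020.
2. H.-Y. Huang, Y. Tong, D. Fang and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 200403 (2023).
3. A. Dutkiewicz, T. E. O'Brien and T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. *Quantum* (2024).
4. A. Bakshi, A. Liu, A. Moitra and E. Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.
5. A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. STOC 2025; arXiv:2410.21635.
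6. M. Ma, S. T. Flammia, J. Preskill and Y. Tong. Learning $k$-body Hamiltonians via compressed sensing. Preprint (2024).
7. A. Abbas et al. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. Preprint (2025).
8. S. Sinha and Y. Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. arXiv:2509.07937.
9. M. Shin, J. Lee and C. Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838.
10. M. Shin and Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.
11. E. He, Z. Li, N. Scully, S. Zhou and Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.
12. E. He, Z. Li and Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.
13. J. Haah, R. Kothari, R. O'Donnell and E. Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS 2023.
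14. S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95, 050501 (2005).
15. W. J. Huggins et al. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.* 129, 240501 (2022).
16. L. Pezzè and A. Smerzi. Quantum phase estimation algorithm with Gaussian spin states. *PRX Quantum* 2, 040301 (2021).
17. J. Haah, R. Kothari and E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. FOCS 2022.
18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434 (2012).

## A Proofs and Technical Results

### A.1 Proof of Lemma 6

Put $D=W-I$. Since $H_m$ is unitary, $\|De_m\|=\|DH_m\|_F=r$, and likewise $\|De_0\|=r$. The estimates below use only these norms, the orthonormality of $e_0,\dots,e_M$, and the unitarity of $W$.

Write $\ell=\|y\|_2$, $\mathbf y=\sum_my_me_m$, $u=u_y$ and $u_m=\partial_mu$. Direct calculation gives
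$$\psi_y=\frac{(1-\ell^2)e_0+2\mathbf y}{1+\ell^2},\qquad u_m=\frac{(I-|u\rangle\langle u|)e_m}{\sqrt{1+\ell^2}},\qquad G_m=2i\big(|u_m\rangle\langle u|-|u\rangle\langle u_m|\big). \tag{7}$$
The angles from $e_0$ to $u$ and from $u$ to $\psi_y$ both equal $\arctan\ell$. Hence $\|u-e_0\|\le\ell$ and $\|\psi_y-u\|\le\ell$.

Define a linear map $J_y$ into $\mathbb C^M$ by $(J_y\phi)_m=\langle u_m|\phi\rangle$. Then $J_y=(1+\ell^2)^{-1/2}J_0(I-|u\rangle\langle u|)$. Since $J_yu=0$ and $\|J_0u\|\le\ell$,
$$\|J_y\|\le1,\qquad\|J_y-J_0\|\le2\ell,\qquad\|J_y\psi_y\|\le\min\{1,\ell\}.$$

Put $\chi_y=D\psi_y$ and $\beta=\|\chi_y-\chi_0\|$. Then $\|\chi_0\|=r$, and (7) gives $\beta\le\ell r+2\|D\mathbf y\|$. The coordinates of $y$ are independent and centered, with variance $\kappa^2/M$. Therefore
$$\|\ell\|_{\rm rms}=\kappa,\qquad\|D\mathbf y\|_{\rm rms}=\kappa r,\qquad\|\beta\|_{\rm rms}\le3\kappa r. \tag{8}$$

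For any vector $\phi$, we have $\langle\phi|G_m|\phi\rangle=4\,\mathrm{Im}[\langle u_m|\phi\rangle\langle\phi|u\rangle]$. Substituting $W\psi_y=\psi_y+\chi_y$ yields
$$a(y)=4\,\mathrm{Im}\big[J_y\psi_y\,\langle\chi_y|u\rangle+J_y\chi_y\,\langle W\psi_y|u\rangle\big].$$
At $y=0$ the first summand vanishes, and
$$a_m(0)=4\,\mathrm{Im}\big[\langle e_m|D|e_0\rangle\,\overline{\langle e_0|W|e_0\rangle}\big]=-4f_m(W).$$

For general $y$, the first summand has norm at most $\min\{1,\ell\}(r+\beta)\le\ell r+\beta$. The second summand differs from its value at $y=0$ by
$$\big[J_y(\chi_y-\chi_0)+(J_y-J_0)\chi_0\big]\langle W\psi_y|u\rangle+J_0\chi_0\big(\langle W\psi_y|u\rangle-\langle We_0|e_0\rangle\big),$$
which has norm at most $\beta+2\ell r+3\ell r$. Thus $\|a(y)-a(0)\|_2\le4(6\ell r+2\beta)$, and (8) proves the first claim.

For the second claim, (7) gives $\|G_m\|\le2$ and $\|Du_m\|\le r+\|Du\|$. Also $\|Du\|\le r+\|D\mathbf y\|$. Hence
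$$\|[G_m,W]\psi_y\|=\|[G_m,D]\psi_y\|\le2\|\chi_y\|+2\|Du_m\|+2\|Du\|\le8r+2\beta+4\|D\mathbf y\| .$$
By (8), its root mean square is at most $(8+10\kappa)r\le12r$. ∎

### A.2 Proof of Lemma 8

*Part 1.* The bound $\gamma(A)\le2\|A\|$ is immediate. For the other bound, consider the matrix of $X\mapsto[A,X]$ in the Pauli basis, restricted to inputs of weight at most $w$. Its outputs have weight at most $w+k-1\le kw$.

The term $H_m$ contributes an entry of modulus $2|x_m|$ linking $P$ to $H_mP$ exactly when it anticommutes with $P$. In that case it also anticommutes with $H_mP$, so it overlaps both strings. The absolute column sums are therefore at most $2w\|A\|_{\rm loc}$, and the absolute row sums are at most $2kw\|A\|_{\rm loc}$. The norm of a matrix is at most the geometric mean of these two bounds, which is $2\sqrt k\,w\|A\|_{\rm loc}$.

*Part 2.* Define the seminorm $\Gamma(X)=(\sum_Q\|[X,Q]\|_F^2)^{1/2}$. A Pauli string of weight $w$ anticommutes with exactly $2w$ of the operators $Q$. Expanding in the Pauli basis gives
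$$\Gamma(X)\le\sqrt{8w}\,\|X\|_F\qquad\text{for every }w\text{-local }X. \tag{9}$$

Put $A=H(x)$, $B=H(v)$, $W_s=e^{isB}e^{-isA}$ and $\Delta(s)=e^{isB}\Delta e^{-isB}$. Since $\frac{d}{ds}W_s=-i\Delta(s)W_s$,
$$\mathcal R(Q)=i\int_0^1W_s^\dagger[\Delta(s)-\Delta,Q]W_s\,ds+i\int_0^1\big(W_s^\dagger[\Delta,Q]W_s-[\Delta,Q]\big)\,ds. \tag{10}$$

The $l$-fold commutator $\mathrm{ad}_B^l\Delta$ is $(l+1)k$-local. By induction, its Frobenius norm is at most $l!\,(bk)^l\|\Delta\|_F$. Using (9), $l+1\le2^l$ and $bk\le1/10$, we obtain for $0\le s\le1$
$$\Gamma(\Delta(s)-\Delta)\le\sqrt{8k}\sum_{l\ge1}\sqrt{l+1}\,(bk)^l\|\Delta\|_F\le2bk\sqrt{8k}\,\|\Delta\|_F .$$

For any $k$-local $X$, unitary invariance of the Frobenius norm gives
$$\|W_s^\dagger XW_s-X\|_F\le\|[A,X]\|_F+\|[B,X]\|_F\le2bk\|X\|_F .$$
This applies to $X=[\Delta,Q]$. Minkowski's inequality in (10), together with (9), now gives
$$\Big(\sum_Q\|\mathcal R(Q)\|_F^2\Big)^{1/2}\le4bk\sqrt{8k}\,\|\Delta\|_F,$$
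which is the first estimate.

Finally, $\|[Q,W]\|_F=\|i[\Delta,Q]+\mathcal R(Q)\|_F$. Hence
$$\Gamma(W)^2\le8k(1+4bk)^2\|\Delta\|_F^2\le16k\|\Delta\|_F^2 .\qquad∎$$

### A.3 Proof of Proposition 3

For anticommuting terms, $H(s)^2=MI$, so we may take $\Lambda=1$. In general, the matrix Rademacher inequality [18] states that
$$\Pr[\|H(s)\|\ge u]\le2d\exp\!\Big(-\frac{u^2}{2\|\sum_mH_m^2\|}\Big)=2d\,e^{-u^2/(2M)}$$
for uniformly random signs $s$. This permits $\Lambda=\sqrt{2\ln(4d)}$.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. Greedy selection gives at least $\frac12e^{M/8}$ vectors $s$ with $\|H(s)\|\le\Lambda\sqrt M$ and pairwise Hamming distances greater than $M/4$. Let $\mathcal X$ be the set of corresponding vectors $c=2\epsilon s/\sqrt M$. They satisfy $\|H(c)\|\le2\Lambda\epsilon$ and are more than $2\epsilon$ apart. The learner therefore identifies each $c\in\mathcal X$ with probability at least $2/3$.

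Defer all measurements, and let $\Psi(c)$ be the final pure state after $N$ queries. Each query is the exponential of an operator that is linear in $c$ and has norm at most $2\Lambda t\epsilon$ on $\mathcal X$. The homogeneous part of degree $l$ in the Taylor series of $\Psi(c)$ thus has norm at most $(2N\Lambda t\epsilon)^l/l!$.

Put $q=\lfloor M/100\rfloor\ge3$, and suppose that $4eN\Lambda t\epsilon\le q$. Then the parts of degree above $q$ have total norm at most $\sum_{l>q}2^{-l}\le1/8$. The Taylor coefficients of degree at most $q$ span a subspace independent of $c$, whose projector $\Pi$ satisfies
$$\mathrm{Tr}\,\Pi\le\binom{M+q}{q}\le(101e)^{M/100}\le e^{M/16}.$$

Let $\{E_c\}$ be the measurement that identifies $c$. Since $\|(I-\Pi)\Psi(c)\|\le1/8$,
$$\mathrm{Tr}(E_c\Pi)\ge\|E_c^{1/2}\Pi\Psi(c)\|^2\ge\big(\sqrt{2/3}-\tfrac18\big)^2>\tfrac13 .$$
Summing over $c\in\mathcal X$ gives $e^{M/8}\le6e^{M/16}$, which is false for $M\ge300$. Hence
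$$N>\frac{\lfloor M/100\rfloor}{4e\Lambda t\epsilon}.\qquad∎$$
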